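# A Sharp Bound on the Fraction of Permutations Left Uncovered by Balls in the Infinity Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of $S_n$ can be covered by a given number of balls of radius $r$ in the infinity metric. If the volumes of the balls add up to $\mu\cdot n!$, random centers leave on average at most a fraction $e^{-\mu}$ uncovered. We prove that this exponent is optimal. For all $\varepsilon,\eta>0$ there is a $\gamma>0$ such that, if $r\le(1-\varepsilon)n$ and $\mu\le\gamma r$, then every choice of centers leaves at least a fraction $e^{-(1+\eta)\mu}$ uncovered. For normalized radius $\rho\in(0,1)$, an optimal code that misses at most a fraction $\delta$ of $S_n$ therefore has density $(1+o(1))\ln(1/\delta)$ whenever $e^{-o(n)}\le\delta\le\frac12$, and density $\Theta(n)$ when $\delta=e^{-\Theta(n)}$. Complete coverings have density $\Omega(n)$. Hence the covering bound used by Schwartz and Vontobel, evaluated at the exact ball size, can be improved by at most a factor $O(\log n)$.

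**Index Terms.** Covering code, covering density, infinity metric, permutation, rank modulation, rate distortion.

## I. Introduction

Suppose that all balls of radius $r$ in a finite metric space have the same size. The *density* of a code is then the average number of its balls that contain a point. A covering code has density at least $1$, and there are covering codes whose density is logarithmic in the ball size [1], [2]. The size of optimal covering codes thus depends on two quantities: the size of a ball, and the overlap that a covering cannot avoid.

For permutations with the infinity metric, this question arises in rank modulation [3] and in the lossy compression of rankings [4], [5]. Farnoud, Schwartz, and Bruck [4] showed that the optimal density lies between $1$ and $1+\ln(n!)$. Schwartz and Vontobel [6] improved the lower bounds on the ball size for radii $r=\rho(n-1)$, and derived from them a better upper bound on the size of covering codes. Covering radii of specific permutation groups were studied in [7], [8]. As far as we know, the published converse for these radii is the sphere-covering bound, that is, density at least $1$.

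The goal of this paper is to determine how far the covering bound of [6] could be improved if the ball size were known exactly. We do so by bounding from below the fraction of $S_n$ that an arbitrary code leaves uncovered. The bound matches the exponent of random codes at all densities $o(r)$, and it remains valid, with a slightly larger constant in the exponent, up to density proportional to $r$. It requires no estimate of the ball size.

The resulting range for complete coverings, from $n$ to $n\log n$, has Euclidean counterparts. Coxeter, Few, and Rogers [9] proved a linear lower bound for balls, and a linear lower bound for simplices was obtained recently [10]. Rogers' upper bound [11] has order $n\log n$, and this order is attained by some convex bodies [12].

Our proof starts from a random permutation, lists the codewords that nearly cover it, and escapes from each of them by a small change. Enlarging a region and then trimming it at the cheapest coordinates is an idea of Bukh and Chao [13]. The difficulty with permutations is that raising one rank lowers others, so two escapes may compete for the same ranks. Similar conflicts appear in hypergraph recoloring [14]. We resolve them in rounds, and we bound their frequency by a counting argument in the style of Kleitman and Winston [15].

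Section II fixes the notation, and Section III states the known and the new bounds. Section IV derives the known bounds. Section V proves the new one, with the counting lemmas deferred to the appendices. Section VI discusses consequences and open problems.

## II. Notation

Let $[n]\triangleq\{1,\dots,n\}$, and for $f,g\in S_n$ let $d(f,g)\triangleq\max_j|f(j)-g(j)|$. The ball of integer radius $r\ge1$ around $c$ is $B_{r,n}(c)$. Since $d$ is right invariant, its size $|B_{r,n}|$ does not depend on $c$.

**Definition 1.** The *density* and the *uncovered fraction* of a code $C\subseteq S_n$ are
$$
\mu(C)\triangleq\frac{|C|\,|B_{r,n}|}{n!},\qquad
u(C)\triangleq 1-\frac1{n!}\Bigl|\bigcup_{c\in C}B_{r,n}(c)\Bigr|.
$$
For $0\le\delta<1$, let $M_\delta(n,r)$ be the least size of a code with $u(C)\le\delta$. ◊

We also use the following conventions and one standard inequality.

- An index $j\in[n]$ is a *cell*, and $f(j)$ is its *rank*. All intervals are intervals of integers.
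- The *ceiling* of cell $j$ under a codeword $c$ is $\bar c(j)\triangleq c(j)+r$. Distinct cells have distinct ceilings.
- To *move* a cell to rank $v$ is to give it that rank while preserving the relative order of the other cells. Each cell that it passes shifts by one rank in the opposite direction.
- Harris' inequality [16] states that if events $E_1,\dots,E_k$ are increasing in finitely many independent real random variables, then $\Pr[\bigcap_i E_i]\ge\prod_i\Pr[E_i]$.

## III. Results

### A. Known Bounds

**Theorem 2.** Every code satisfies $u(C)\ge1-\mu(C)$. For $0<\delta<1$,
$$
M_\delta(n,r)\le\left\lceil\ln\frac1\delta\cdot\frac{n!}{|B_{r,n}|}\right\rceil,
\qquad
M_0(n,r)\le\bigl(1+\ln(n!)\bigr)\frac{n!}{|B_{r,n}|}.
$$

The last inequality is the one to which [6] applies its estimates of the ball size.

### B. New Bounds

**Theorem 3.** For all $\varepsilon,\eta\in(0,1)$ there is a $\gamma>0$ with the following property. If $1\le r\le(1-\varepsilon)n$ and $C\subseteq S_n$ satisfies $\mu(C)\le\gamma r$, then
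$$
u(C)\ge e^{-(1+\eta)\mu(C)}.
$$

**Corollary 4.** Fix $\varepsilon\in(0,1)$, and let $r\to\infty$ with $r\le(1-\varepsilon)n$ and $0<\delta\le1-\varepsilon$. If $\ln(1/\delta)=o(r)$, then
$$
M_\delta(n,r)=(1+o(1))\ln\frac1\delta\cdot\frac{n!}{|B_{r,n}|}.
$$
If $\ln(1/\delta)=O(r)$, the same formula holds with $\Theta(1)$ in place of $1+o(1)$.

**Corollary 5.** For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ such that, whenever $1\le r\le(1-\varepsilon)n$,
$$
M_0(n,r)>\gamma r\cdot\frac{n!}{|B_{r,n}|}.
$$

*Proof of Corollaries 4 and 5:* Theorem 3 gives Corollary 5 directly. It also shows that a code with $u(C)\le\delta$ has density at least $\min\{\gamma r,\ \ln(1/\delta)/(1+\eta)\}$. This gives the lower bounds in Corollary 4.

The upper bounds come from Theorem 2, where the rounding is negligible because $|B_{r,n}|/n!\to0$. Indeed, put $k=\lfloor(n-r)/2\rfloor$. In the ball around the identity, cells $1,\dots,k$ have ranks at most $r+k\le(1-\varepsilon/2)n$. Hence $|B_{r,n}|/n!\le(1-\varepsilon/2)^k$. ∎

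## IV. Analysis of Known Bounds

The first claim of Theorem 2 is the union bound. For the second, choose $M$ codewords independently and uniformly. The expected uncovered fraction is
$$
\bigl(1-|B_{r,n}|/n!\bigr)^M\le e^{-M|B_{r,n}|/n!}.
$$
The third claim is Stein's theorem [1], applied to $S_n$ in [4].

The lower bound $1-\mu$ says nothing once $\mu\ge1$. Theorem 3 replaces it by a bound with the exponent of the random construction.

## V. New Lower Bound

Fix $\varepsilon,\eta$, a radius $r\le(1-\varepsilon)n$, and a code $C$ of density $\mu$. We use two integer parameters, $q\ge12$ and $L\ge40q/\varepsilon$, which are chosen in Section V-D. We put $A\triangleq2^{24L^2}$ and assume for now that $r\ge A^{11}$. Throughout this section and the appendices, the constants implied by $O(\cdot)$ depend only on $q$.

### A. Relaxed Balls

**Definition 6.** For an integer $w\ge0$, let $P_w(c)$ be the set of $f\in S_n$ with $\alpha(c(j))\le f(j)\le\beta(c(j))$ for all $j$, where
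$$
\alpha(k)\triangleq\min\bigl\{k-r,\ \max\{k-r-q,\ n-3r\}\bigr\},\qquad
\beta(k)\triangleq\begin{cases}k+r&k\le n-3r\\ k+r+w&k>n-3r.\end{cases}
$$
Its size is denoted by $|P_w|$. ◊

**Lemma 7.**

(a) It holds that $|P_w|\le e^{2q+3w}|B_{r,n}|$.

(b) Let $(j_1,v_1),\dots,(j_s,v_s)$ be distinct pairs with $s\le r/4$ and $v_a\ge c(j_a)+3r/4$. Then at most $(2/r)^s|P_w|$ members of $P_w(c)$ satisfy $f(j_a)=v_a$ for all $a$.

*Proof:* See Appendix A. ∎

### B. Blocks, Marks, and a Sieve

Let $h_0\triangleq L$ and $h_i\triangleq A^i$ for $i\ge1$. Let $t\ge1$ be the largest index with $h_t^{11}\le r$. With $H_i\triangleq\max\{h_i,A\}$, define
$$
\ell_i\triangleq4h_i^2,\qquad m_i\triangleq\lfloor r/h_i^3\rfloor,\qquad D_i\triangleq\lfloor r/H_i^5\rfloor,\qquad K_i\triangleq r/H_i^{11}.
$$
Note that $K_0=K_1$ and $K_{t+1}<1$.

**Definition 8.** A *section of level $i$* is an interval of $D_i+m_i\ell_i$ ranks. Above its lowest $D_i$ ranks, it is divided into $m_i$ *blocks*, which are intervals of length $\ell_i$. We place $q$ sections of each level $0,\dots,t$ consecutively at the top of $[n]$, and call their union $Z$. For a block $I$ of level $i$, let $J(I)$ consist of $I$ and the $D_i$ ranks just below it. ◊

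A section of level $i$ has at most $5r/h_i$ ranks, so $|Z|\le10qr/L\le\varepsilon r/4$. Every $v\in Z$ therefore satisfies $v>n-r/4$ and $v>r$. This has two consequences for each codeword $c$. First, $v$ is the ceiling of exactly one cell. Second, a cell $j$ of rank $v$ automatically satisfies $v\ge c(j)-r$.

**Definition 9.** Let $\lambda_0\triangleq\ell_0$ and $\lambda_k\triangleq1$ for $k\ge1$. For $0\le i\le t+1$, let $N_i(f)$ be the set of $c\in C$ such that every cell $j$ satisfies the following.

- If $f(j)\notin Z$, then $|f(j)-c(j)|\le r$.
- If $f(j)$ lies in a section of level $k<i$, then $f(j)\le\bar c(j)+\lambda_k$.
- If $f(j)$ lies in a section of level $k\ge i$, then $f(j)\le\bar c(j)+\lambda_k+1$. ◊

These sets decrease with $i$. Write $\hat P\triangleq P_{\ell_0+1}$, and note that $c\in N_0(f)$ implies $f\in\hat P(c)$. Let $\nu\triangleq|C|\,|\hat P|/n!$. Since $A=64^{\ell_0}\ge e^{4\ell_0}$, Lemma 7(a) gives
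$$
\nu/A=O(e^{-4L^2}\mu).\tag{1}
$$

The next definition refers to a given permutation $f$. A cell is said to be in a block if its rank is.

**Definition 10.** A cell $j$ in a block $I$ is *marked* by $c$ if $\bar c(j)<\max I$. A section is *blank* for $c$ if $c$ marks no cell in its blocks. It is *jammed* for $(c,\mathcal S)$, where $\mathcal S\subseteq C$, if one of its blocks contains a cell marked by $c$ and a different cell marked by a member of $\mathcal S$.

For $1\le i\le t$, let $T_i(\mathcal S)$ be the set of $c\in\mathcal S$ for which every section of level $i$ is blank for $c$ or jammed for $(c,\mathcal S)$. Let $\Gamma_0$ and $\Gamma_1$ be the identity map, and let $\Gamma_{i+1}\triangleq T_i\circ\Gamma_i$ for $i\ge1$. Finally, put $\mathcal R_i(f)\triangleq\Gamma_i(N_i(f))$. ◊

Moving a cell marked by $c$ to the top of its block gives a permutation outside $B_{r,n}(c)$. The map $T_i$ discards codewords for which this can be done at level $i$ without competition.

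**Lemma 11.** The map $\Gamma_i$ is monotone under inclusion, and it depends on $f$ only through the sections of levels $1,\dots,i-1$. For each $b\in\Gamma_i(\mathcal S)$ there is a set $\mathcal F\subseteq\mathcal S$ with $|\mathcal F|\le H_i$ and $b\in\Gamma_i(\mathcal F)$.

*Proof:* The first two claims follow from the definition. If $b\in T_k(\mathcal S)$, then $b\in T_k(\mathcal F)$, where $\mathcal F$ consists of $b$ and one jamming codeword from each jammed section. By induction and monotonicity, $(q+1)^{i-1}\le H_i$ codewords suffice for $\Gamma_i$ when $i\ge1$. The case $i=0$ is trivial. ∎

### C. The Sieve Usually Discards Every Codeword

We first show that a ball rarely stays clear of its ceilings throughout a section. Call a section *loose* for $c$ if, for each of its blocks $I$, every cell whose ceiling lies in the second-lowest quarter of $I$ has rank less than $\min I$.

**Lemma 12.** Fix $c$, $w$, and a section of level $i$. At most $(4q/h_i)^q|P_w|$ permutations $f\in P_w(c)$ satisfy $f(j)\ge c(j)-r$ for all $j$ and make this section loose for $c$.

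*Proof:* See Appendix B. ∎

Let $\Delta_i\triangleq\lceil50D_i^2/r\rceil$. Call $f$ *regular* if, for every $b\in N_0(f)$, every level $i$, and every block $I$ of level $i$, at most $\Delta_i$ cells $j$ have $f(j)\in J(I)$ and $\bar b(j)\le\max I$.

**Lemma 13.** At most a fraction $\nu/r$ of all permutations are not regular.

*Proof:* See Appendix C. ∎

The following lemma is the main step. It shows that no code can make jams frequent at permutations where few codewords have survived the sieve.

**Lemma 14.** Fix $c\in C$, a level $0\le i\le t$, and $s$ sections of that level, where $1\le s\le q$. The number of regular $f$ such that

- $|\mathcal R_i(f)|\le K_i$,
- $c\in N_{i+1}(f)$, and
- all $s$ sections are jammed for $\bigl(c,\Gamma_i(N_{i+1}(f))\bigr)$

is $O(H_i^{-s})\,|\hat P|$.

*Proof:* See Appendix D. ∎

Call $f$ *good* if it is regular and $|\mathcal R_i(f)|\le K_i$ for all $0\le i\le t+1$. For good $f$, the set $\mathcal R_{t+1}(f)$ is empty.

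**Lemma 15.** Let $f$ be uniformly distributed on $S_n$. Then
$$
\xi\triangleq\Pr[f\text{ is not good}]=O(A^{12}\mu/r),
$$
and for $1\le i\le t$,
$$
\mathbb E\bigl[|\mathcal R_{i+1}(f)|\cdot\mathbf 1_{\rm good}\bigr]=O(\nu h_i^{-q}).
$$

*Proof:* Let $\mathcal E_i$ be the event that $f$ is regular and $|\mathcal R_i(f)|\le K_i$. If $c\in\mathcal R_{i+1}(f)$, then $c\in N_{i+1}(f)$. Moreover, either some section of level $i$ is blank for $c$, or all $q$ of them are jammed as in Lemma 14.

A blank section is loose. Indeed, a cell whose ceiling is in the second-lowest quarter of $I$ has rank at most $\bar c(j)+\ell_0+1\le\max I$, and it would be marked if it were in $I$. Lemmas 12 and 14 now give
$$
\mathbb E\bigl[|\mathcal R_{i+1}(f)|\cdot\mathbf 1_{\mathcal E_i}\bigr]=O(\nu h_i^{-q}),
$$
which proves the second claim.

Since $q\ge12$, Markov's inequality yields
$$
\Pr\bigl[\mathcal E_i\text{ and }|\mathcal R_{i+1}(f)|>K_{i+1}\bigr]=O\bigl(\nu A^{11}/(rh_i)\bigr).
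$$
Also, $\mathcal R_1(f)\subseteq\mathcal R_0(f)=N_0(f)$ and $\Pr[|N_0(f)|>K_0]\le\nu A^{11}/r$. Summing these bounds and that of Lemma 13 gives $\xi=O(A^{11}\nu/r)$. The first claim follows from (1). ∎

### D. Proof of Theorem 3

Let $f$ be uniform on $S_n$. Obtain $f^\circ$ by shuffling the cells of each block of level $0$ uniformly at random. Then obtain $f^*$ by selecting a uniformly random rank in each block of level at least $1$, and moving the cell of that rank to the top of its block. All these choices are independent of each other and of $f$. Hence $f^\circ$ and $f^*$ are uniform, and $u(C)$ is the probability that $f^*$ is uncovered.

Write $N\triangleq N_{t+1}(f)$. Ranks outside $Z$ do not change, and a rank in a section of level $k$ drops by at most $\lambda_k$. Therefore no codeword outside $N$ covers $f^*$.

For $c\in N$, let $W_c$ be the event that $f^\circ(j)\le\bar c(j)$ for all cells in the sections of level $0$, and put $p_c\triangleq\Pr[W_c\mid f]$. If $W_c$ fails, then $c$ does not cover $f^*$. Call $c\in N$ *easy* if $p_c\le2^{-q}$ and no section of level $0$ is jammed for $(c,N)$. Let $\mathcal G_1$ consist of the other members of $N$, and let $\mathcal G_{i+1}\triangleq T_i(\mathcal G_i)$. By monotonicity, $\mathcal G_i\subseteq\mathcal R_i(f)$.

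*Escaping from all balls.* Condition on a good $f$. Each block of level $0$ contains at most one cell marked by easy codewords, so the new ranks of these cells are independent. For easy $c$, the complement of $W_c$ depends only on these ranks and is increasing in them. By Harris' inequality, $W_c$ fails for all easy $c$ with probability at least
$$
\prod_{c\text{ easy}}(1-p_c)\ge\exp\Bigl(-\frac1{1-2^{-q}}\sum_{c\in N}p_c\Bigr).
$$

Since $\mathcal G_{t+1}$ is empty, every other $c\in N$ lies in some $\mathcal G_i\setminus\mathcal G_{i+1}$. It then marks a cell in a block of level $i$, and no other cell of that block is marked by a member of $\mathcal G_i$. Fix one such cell for each $c$. Distinct fixed cells lie in distinct blocks. So all of them are selected with probability at least $\prod_{i=1}^t\ell_i^{-|\mathcal G_i|}$, independently of the shuffles. In that case no member of $\mathcal G_1$ covers $f^*$.

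Thus, for good $f$,
$$
\Pr[f^*\text{ is uncovered}\mid f]\ge e^{-Y},\qquad
Y\triangleq\frac1{1-2^{-q}}\sum_{c\in N}p_c+\sum_{i=1}^t|\mathcal G_i|\ln\ell_i.\tag{2}
$$

*The first term of $Y$.* Suppose that $c\in N$ and $W_c$ occurs. Then $f^\circ\in P_1(c)$, and $f^\circ(j)\ge c(j)-r$ for all $j$. Either $f^\circ\in B_{r,n}(c)$, or some cell has rank $\bar c(j)+1$ in a section of level at least $1$. These sections contain $O(r/A)$ ranks. By Lemma 7, the second alternative holds for $O(|B_{r,n}|/A)$ permutations. Hence
$$
\mathbb E\sum_{c\in N}p_c\le\bigl(1+O(1/A)\bigr)\mu.\tag{3}
$$

*The second term of $Y$.* A cell in a block $I$ of level $0$ whose ceiling lies in the second-lowest quarter of $I$ respects that ceiling after the shuffle with probability at most $\frac12$. So if $p_c>2^{-q}$, one of the $q$ sections of level $0$ has no such cell. If in addition $W_c$ occurs, then $f^\circ\in P_1(c)$, and this section is loose for $c$ at $f^\circ$. Lemma 12 with $w=1$ gives
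$$
\mathbb E\sum_{c\in N,\ p_c>2^{-q}}p_c=O(L^{-q})\mu.
$$
The expected number of these codewords is at most $2^q$ times as large.

Next, apply Lemma 14 with $i=0$ and $s=1$, using $N\subseteq N_1(f)$. On good $f$, the codewords with a jammed section of level $0$ contribute $O(\nu/A)$ in expectation. By (1),
$$
\mathbb E\bigl[|\mathcal G_1|\cdot\mathbf 1_{\rm good}\bigr]=O(L^{-q})\mu.
$$
Finally, $\ln\ell_i=O(iL^2)$ for $i\ge1$. By Lemma 15, the terms with $i\ge2$ in (2) contribute $O(L^2\nu/A)$. Together with (1) and (3), this yields
$$
\mathbb E[Y\cdot\mathbf 1_{\rm good}]\le\Bigl(\frac1{1-2^{-q}}+O(1/L)\Bigr)\mu.\tag{4}
$$

*Choice of parameters.* Choose $q$, and then $L$, so that the right-hand side of (4) is at most $(1+\eta/4)\mu$. If $\mu\le\eta/2$, the theorem follows from
$$
u(C)\ge1-\mu\ge e^{-\mu/(1-\mu)}\ge e^{-(1+\eta)\mu}.
$$
Otherwise $r\ge\eta/(2\gamma)$, so our assumption $r\ge A^{11}$ holds for small $\gamma$. Lemma 15 gives $\xi=O(A^{12}\gamma)$. We take $\gamma$ so small that
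$$
\frac{1+\eta/4}{1-\xi}\le1+\frac\eta2
\qquad\text{and}\qquad
1-\xi\ge e^{-\eta^2/4}\ge e^{-\eta\mu/2}.
$$
Applying Jensen's inequality to (2), conditioned on $f$ being good, we obtain
$$
u(C)\ge(1-\xi)\exp\Bigl(-\frac{(1+\eta/4)\mu}{1-\xi}\Bigr)\ge e^{-(1+\eta)\mu}.\qquad∎
$$

## VI. Conclusion and Outlook

### A. Implications of the New Bound

Fix $\rho\in(0,1)$ and let $r=\rho(n-1)$. Theorem 2 and Corollary 5 give
$$
\log_2M_0(n,r)=\log_2\frac{n!}{|B_{r,n}|}+\log_2n+O(\log\log n).
$$
Once the ball size is known, the covering bound in [6] thus overestimates the length of an optimal description by only $O(\log\log n)$ bits in total.

If failure is allowed with probability $\delta$, where $e^{-o(n)}\le\delta\le\frac12$, then Corollary 4 determines this length up to a vanishing additive term:
$$
\log_2M_\delta(n,r)=\log_2\frac{n!}{|B_{r,n}|}+\log_2\ln\frac1\delta+o(1).
$$
In this range, random codebooks are asymptotically optimal in size.

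### B. Open Problems

For complete coverings at linear radius, a factor of order $\log n$ remains between Corollary 5 and Theorem 2. Our constant $\gamma$ is very small, and we do not know whether Theorem 3 extends to densities of order $n\log n$.

For $r=o(n)$ the gap for complete coverings is wider, because the proof uses only the top $O(r)$ ranks. Elsewhere, raising a cell out of one ball may bring it into another ball from below. It is open whether the optimal density is bounded for fixed $r$ as $n\to\infty$.

## Appendix A: Proof of Lemma 7

By right invariance, we may take $c$ to be the identity. Let $P$ be the set of permutations with $\alpha(j)\le f(j)\le\beta(j)$ for all $j$, where $\alpha$ and $\beta$ are any nondecreasing functions. If $f\in P$, $j<j'$, and $f(j)>f(j')$, then exchanging the ranks of $j$ and $j'$ gives another member of $P$.

Consider pairs $(j_a,v_a)$ with distinct cells and $|v_a-j_a|\ge\sigma$. Let $P^{(a)}$ consist of the $f\in P$ that realize the first $a$ pairs. Suppose that $f\in P^{(a)}$ and $v_a>j_a$. At least $v_a-j_a$ cells $j'>j_a$ have $f(j')<v_a$, and at least $\sigma-a+1$ of them differ from $j_1,\dots,j_{a-1}$.

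Exchanging the rank of such a cell with that of $j_a$ gives a member of $P^{(a-1)}\setminus P^{(a)}$. The result determines both $j'$ and $f$, since $j'$ now has rank $v_a$. The case $v_a<j_a$ is symmetric. Hence
$$
|P^{(a-1)}|\ge(\sigma-a+2)\,|P^{(a)}|.\tag{5}
$$
Taking $\sigma=3r/4$ proves (b); if two of the pairs share a cell, the count is zero.

For (a), pass from $P_w$ to the ball by tightening one bound by one unit at a time. Lower $\beta$ at the smallest $k$ with $\beta(k)>k+r$, or raise $\alpha$ at the largest $k$ with $\alpha(k)<k-r$. The bounds remain nondecreasing, and at most $2rq+3rw$ steps are needed. Each step forbids one pair with $|v-j|\ge r+1$. By (5), it divides the size of the set by at most $(r+2)/(r+1)\le e^{1/r}$. ∎

## Appendix B: Proof of Lemma 12

We omit the index $i$. Let $f$ be as in the lemma. Choose $q$ blocks of the section. For each chosen block, choose a cell whose ceiling is in its second-lowest quarter, and a target rank in its lowest quarter. There are $\binom mq h^{4q}$ choices.

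Move the chosen cells to their targets, starting with the highest block, and call the result $g$. Because the section is loose, all moves are upward, and none of them disturbs a cell already placed.

We check that $g\in P_w(c)$. A chosen cell has risen and is still below its ceiling. Any other cell satisfies $f(j)-q\le g(j)\le f(j)$. The original rank of each chosen cell is at least its ceiling minus $2r$, which exceeds $n-3r$. So ranks up to $n-3r$ are untouched, and $g(j)\ge\alpha(c(j))$ for every $j$.

The chosen cells can be read off from $g$. They are exactly the cells whose ceiling lies in the second-lowest quarter of a block $I$ of the section and whose rank is at least $\min I$. Each had at most $2r$ possible original ranks, and these ranks, together with $g$, determine $f$. The number of permutations in the lemma is therefore at most
$$
\frac{(2r)^q}{\binom mq h^{4q}}\,|P_w|\le\Bigl(\frac{4q}h\Bigr)^q|P_w|,
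$$
where we used $\binom mq\ge(m/q)^q$ and $m\ge r/(2h^3)\ge q$. ∎

## Appendix C: Proof of Lemma 13

Fix $b\in C$ and a block $I$ of level $i$, and omit the index $i$. Suppose that $b\in N_0(f)$, $f(j)\in J(I)$, and $\bar b(j)\le\max I$. Then $\bar b(j)$ lies in $[\min J(I)-\ell_0-1,\ \max I]$.

Since $D\ge H^6$, this interval and $J(I)$ each have at most $2D$ elements. So there are at most $4D^2$ possible pairs $(j,f(j))$, and each satisfies $f(j)\ge b(j)+r-2D\ge b(j)+3r/4$. As $\Delta\le r/4$, Lemma 7(b) shows that the fraction of $\hat P(b)$ realizing at least $\Delta$ of these pairs is at most
$$
\binom{4D^2}{\Delta}\Bigl(\frac2r\Bigr)^{\Delta}\le\Bigl(\frac{8eD^2}{r\Delta}\Bigr)^{\Delta}\le2^{-\Delta}.
$$
Moreover, $D^2/r\ge r/(4H^{10})\ge r^{1/11}/4$, so $2^{-\Delta}\le r^{-2}$. Summing over all $b$ and over the at most $r$ blocks proves the lemma. ∎

## Appendix D: Proof of Lemma 14

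We first prove an abstract counting statement.

**Lemma 16.** Let $\Gamma$ be a monotone map from the subsets of a finite set $\mathcal A$ to the subsets of $\mathcal A$. Suppose that each $b\in\Gamma(\mathcal S)$ has a *certificate*, meaning a set $\mathcal F\subseteq\mathcal S$ with $|\mathcal F|\le H$ and $b\in\Gamma(\mathcal F)$.

Let $X_1,\dots,X_s$ be disjoint finite sets, and let $\mathcal A_x,\mathcal M_x\subseteq\mathcal A$ be given for each of their elements $x$. Suppose that, for every $b\in\mathcal A$ and every $a$,
$$
|\{x\in X_a:b\notin\mathcal A_x\}|\le\Delta,\qquad|\{x\in X_a:b\in\mathcal M_x\}|\le\Lambda.
$$
Then there are at most $s!\,\max\{2sH\Delta,\ 2K\Lambda\}^s$ tuples $(x_1,\dots,x_s)\in X_1\times\dots\times X_s$ for which $\mathcal S^*\triangleq\Gamma(\bigcap_a\mathcal A_{x_a})$ has at most $K$ elements and meets every $\mathcal M_{x_a}$.

*Proof:* We reveal such a tuple one entry at a time. Let $U\subsetneq[s]$ index the entries revealed so far. Put $\mathcal A'=\bigcap_{a\in U}\mathcal A_{x_a}$, with $\mathcal A'=\mathcal A$ if $U$ is empty, and put $\mathcal S'=\Gamma(\mathcal A')$. Then $\mathcal S'$ contains $\mathcal S^*$ and is determined by the revealed entries.

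Suppose that $|\mathcal S'|\le2K$, and take any $a\notin U$. Since $\mathcal M_{x_a}$ meets $\mathcal S'$, there are at most $2K\Lambda$ candidates for $x_a$.

Suppose instead that $|\mathcal S'|>2K$. By a fixed rule, choose a certificate $\mathcal F_b\subseteq\mathcal A'$ for each $b\in\mathcal S'$. Say that $x$ *spoils* $b$ if $\mathcal F_b\not\subseteq\mathcal A_x$. By monotonicity, every $b\in\mathcal S'\setminus\mathcal S^*$ is spoiled by an unrevealed entry. Hence some $x_a$ with $a\notin U$ spoils at least $|\mathcal S'|/(2s)$ members of $\mathcal S'$. Each member is spoiled by at most $H\Delta$ elements of $X_a$, so there are at most $2sH\Delta$ candidates for this $x_a$.

In both cases, some unrevealed entry lies in a candidate set of the claimed size that depends only on its index and on the revealed entries. There are at most $s!$ orders of revealing, which proves the bound. ∎

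We now prove Lemma 14, omitting the index $i$ from $\ell,m,D,K,H,\Delta,\lambda$. Note that $\lambda\le\ell\le4H^2$.

Let $f$ be a permutation counted by the lemma, and put $\mathcal S=\Gamma_i(N_{i+1}(f))$. In the $a$-th given section, fix a block $I_a$ that contains a cell $j_a$ marked by $c$ and a different cell $x_a$ marked by a member of $\mathcal S$. Write $v_a=f(x_a)$ and $J_a=J(I_a)$. The intervals $J_a$ are disjoint, since each lies in its own section.

Choose ranks $y_a\in J_a\setminus I_a$, in any of $D^s$ ways. Move each $x_a$ down to $y_a$, and call the result $g$. With $v=(v_a)_a$ and $x=(x_a)_a$, the triple $(g,v,x)$ determines $f$ and all the $y_a$. We bound the number of these triples in two steps.

*The pairs $(g,v)$.* Each $J_a$ holds the same cells under $f$ and $g$, and no rank rises by more than one. Thus
$$
N_{i+1}(f)\subseteq N_i(g),\tag{6}
$$
and in particular $g\in\hat P(c)$. The cell $j_a$ remains in $I_a$, and its ceiling lies in $[\min I_a-\lambda,\ \max I_a-1]$.

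For each $a$, there are $m$ choices of $I_a$, at most $2\ell$ choices of $j_a$, and $\ell$ choices each of $g(j_a)$ and $v_a$. Also, $g(j_a)\ge c(j_a)+r-\ell\ge c(j_a)+3r/4$. By Lemma 7(b), the number of pairs $(g,v)$ is at most
$$
(4m\ell^3/r)^s|\hat P|\le(256H^3)^s|\hat P|.\tag{7}
$$

*The tuples $x$.* Fix $(g,v)$, which also fixes the blocks $I_a$. Let $X_a$ be the set of cells whose rank under $g$ lies in $J_a\setminus I_a$. Let $\mathcal A$ consist of those $b\in N_i(g)$ for which each $X_a$ has at most $\Delta$ cells $z$ with $\bar b(z)\le\max I_a$. For $z\in X_a$, define
$$
\mathcal A_z\triangleq\{b\in\mathcal A:\bar b(z)\ge v_a-\lambda\},\qquad
\mathcal M_z\triangleq\{b\in\mathcal A_z:\bar b(z)<\max I_a\}.
$$
Each $b\in\mathcal A$ is missing from at most $\Delta$ of the sets $\mathcal A_z$ with $z\in X_a$. Since distinct cells have distinct ceilings, it belongs to at most $2\ell$ of the corresponding sets $\mathcal M_z$.

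For every $f$ and $x$ that lead to $(g,v)$, we claim that
$$
N_{i+1}(f)\subseteq\bigcap_{a}\mathcal A_{x_a}\subseteq N_i(f).\tag{8}
$$
The first inclusion follows from (6), the regularity of $f$, and the inequality $v_a\le\bar b(x_a)+\lambda$ for $b\in N_{i+1}(f)$. For the second, the only cells with a higher rank under $f$ than under $g$ are the $x_a$, and these satisfy $f(x_a)\le\bar b(x_a)+\lambda$ when $b\in\mathcal A_{x_a}$. All cells whose rank changes stay within their sections.

By Lemma 11, the map $\Gamma_i$ is the same for $f$ and $g$. Applying it to (8) gives
$$
\mathcal S\subseteq\Gamma_i\Bigl(\bigcap_a\mathcal A_{x_a}\Bigr)\subseteq\mathcal R_i(f).
$$
The middle set therefore has at most $K$ elements. It meets every $\mathcal M_{x_a}$, because a member of $\mathcal S$ marks $x_a$.

We apply Lemma 16 with $\Lambda=2\ell$. Since $1\le D^2/r\le D/H^5$, we have $H\Delta=O(D/H^4)$. Also, $K\ell\le4r/H^9\le8D/H^4$. So there are $O\bigl((D/H^4)^s\bigr)$ tuples $x$.

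Multiplying by (7) and dividing by the $D^s$ choices of the $y_a$, we obtain $O(H^{-s})|\hat P|$ permutations $f$, as claimed. ∎
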